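# When the Mean of Affine Maps Is Affine

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which connected algebraic subgroups of a semisimple matrix group are closed under the mean of some left-invariant Riemannian metric, that is, can be made totally geodesic. For the affine maps among the projective maps of $n$-space, such a metric exists exactly when $n=1$ or $n=3$. For planar homographies there is none for translations, rigid motions, similarities or affine maps. Nor does any left- or right-invariant Riemannian metric make the calibrated views of a plane closed under the mean.

## 1. Introduction and Outline

Suppose that a prior on homographies is learned from examples, and that all the examples happen to be affine. We would expect the center of the prior to be affine too. Begelfor and Werman [1] center their Lie-normal distribution at the mean

$$\mu=\arg\min_{h\in G}\sum_i d(g_i,h)^2, \tag{1}$$

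where $d$ comes from a left-invariant metric on $G=SL_3(\mathbb R)$. They note that on rotations their construction agrees with the earlier one. On affine maps, as we shall see, the mean leaves the subgroup. But their metric is only one choice, as every inner product on the Lie algebra gives an invariant mean. Can the inner product be chosen so that the mean respects a given subgroup?

This asks which subgroups can be made totally geodesic. Modin, Perlmutter, Marsland and McLachlan [9] study the conditions on the metric, especially when the subalgebra has an invariant complement. Cairns, Hinić Galić and Nikolayevsky [4] settle subgroups of dimension one and, following Kerr and Payne [7], study nilpotent groups. Nikolayevsky [11] treats codimension one, which includes the triangular subgroup of $SL_2(\mathbb R)$. We know of no classification for semisimple groups in the dimensions between. The usual criterion, Eq. (3) below, does not provide one, since it is a nonlinear system in an unknown complement and an unknown inner product.

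In this paper we give the classification for connected algebraic subgroups $H$. The main idea is that the symmetries of $G$ project to isometries of $H$. This projection is only a linear map, and we show that it can be replaced by a homomorphism defined on a reductive algebra containing that of $H$. The existence of a metric then becomes a factorization problem for Lie algebras.

Section 2 shows what goes wrong for the metric of [1]. Section 3 collects the background, and Section 4 states the classification and constructs the metrics. Section 5 applies it to projective maps and to views of a plane. The proof of necessity is in the Appendix.

## 2. Motivation

Take the inner product $\operatorname{tr}(AB^T)$ of [1].¹ By Eq. (2) below, the mean of $e^{tX}$ and $e^{-tX}$ is

$$I+\tfrac{t^2}{2}[X,X^T]+O(t^3).$$

Let $E_{ij}$ be the matrix units. For $X=E_{13}$ we are averaging a shift to the left and an equal shift to the right. To second order, the result is the stretch

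$$(x,y)\mapsto\big((1+t^2)x,\ (1+t^2/2)y\big).$$

For $X=E_{13}+E_{11}-E_{22}$ both maps are affine, but the $(3,1)$ entry of $[X,X^T]$ is $-1$. Thus the mean has a perspective distortion that is in neither of the data.

One might blame the trace inner product. We will see that in the plane every inner product fails, while in space a metric built from the quaternions keeps the mean of nearby affine maps affine.

¹ *Its geodesics from $I$ are $e^{tX^T}e^{t(X-X^T)}$, see [8]. The formula printed in [1] differs in signs. We use only definition (1).*

## 3. Mathematical background

Throughout, $G\subset GL_N(\mathbb R)$ is a connected semisimple Lie group with Lie algebra $\mathfrak g$. Metrics are Riemannian, and $\oplus$ is the direct sum of vector spaces.

Call a closed submanifold $M\subset G$ *closed under means* if each of its points has a neighborhood in which every finite subset of $M$ has its mean in $M$. This is the same as being totally geodesic. Indeed, the mean of nearby points is the only nearby point at which their Riemannian logarithms sum to zero [6]. If $M$ is totally geodesic, the mean taken inside $M$ has this property. Conversely, for any smooth curve $\alpha$, the mean of $\alpha(t)$ and $\alpha(-t)$ is their midpoint. In normal coordinates at $\alpha(0)$ it equals

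$$\tfrac{t^2}{2}\nabla_{\alpha'}\alpha'(0)+O(t^3), \tag{2}$$

because the Christoffel symbols vanish at the origin. So if $M$ is closed under means, the acceleration of every curve in $M$ is tangent to $M$.

For a left-invariant metric, $\langle\nabla_XX,Y\rangle=\langle[Y,X],X\rangle$. Hence a closed connected subgroup $H$ with Lie algebra $\mathfrak h$ is closed under means exactly when

$$\langle[Y,X],X\rangle=0\qquad\text{for all } X\in\mathfrak h,\ Y\perp\mathfrak h. \tag{3}$$

Inversion exchanges left- and right-invariant metrics, so for subgroups the side does not matter.

We call $H$ and $\mathfrak h$ *algebraic* if $H$ is the identity component of a group defined by polynomial equations. A Lie algebra of matrices is *reductive* if it acts completely reducibly on $\mathbb R^N$. Equivalently, it is the sum of a semisimple ideal and a center consisting of semisimple matrices. It then acts completely reducibly on all tensor spaces. We use the following standard facts [3], [10], [12].

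- An algebraic $\mathfrak h$ splits as $\mathfrak r\oplus\mathfrak u$, where $\mathfrak r$ is a reductive subalgebra and $\mathfrak u$ is an ideal of nilpotent matrices. Moreover $[\mathfrak h,\operatorname{rad}\mathfrak h]\subset\mathfrak u$, where $\operatorname{rad}$ is the solvable radical.
- A reductive algebraic $\mathfrak l$ contains the semisimple and nilpotent parts of its elements, and $\operatorname{tr}(XY)$ is nondegenerate on it. The centralizer in $\mathfrak l$ of a semisimple element, and the normalizer in $\mathfrak l$ of a semisimple subalgebra, are again reductive and algebraic.
- Every nilpotent matrix $X$ in such an $\mathfrak l$ satisfies $X=[X,[X,Y]]$ for some $Y\in\mathfrak l$ (Jacobson–Morozov).

A *hull* of $\mathfrak h$ is a minimal reductive algebraic subalgebra $\mathfrak l\subset\mathfrak g$ containing $\mathfrak h$. Hulls exist, since $\mathfrak g$ is reductive and algebraic. A subalgebra $\mathfrak k\subset\mathfrak l$ is *compact* if $\operatorname{ad}\mathfrak k$ is skew-symmetric for some inner product on $\mathfrak l$. In $sl_n(\mathbb R)$ this means that $\mathfrak k$ is conjugate into $so_n$.

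Finally, given a left-invariant metric on $H$, let $\mathfrak i$ be the Lie algebra of the isometry group of $H$. Left translations give an inclusion $\mathfrak h\subset\mathfrak i$. The stabilizer of the identity is a compact group, and its Lie algebra $\mathfrak i_e$ satisfies $\mathfrak i=\mathfrak h\oplus\mathfrak i_e$.

## 4. Constructing the metric

**Theorem 1** *Let $H\subset G$ be a connected algebraic subgroup and $\mathfrak l$ any hull of $\mathfrak h$.*

*(a) A given left-invariant metric on $H$ extends to a left-invariant metric on $G$ for which $H$ is closed under means if and only if the inclusion $\mathfrak h\subset\mathfrak i$ extends to a Lie algebra homomorphism $\psi:\mathfrak l\to\mathfrak i$.*

*(b) $H$ is closed under means for some left-invariant metric on $G$ if and only if*

$$\mathfrak l=\mathfrak h\oplus\mathfrak k\oplus\mathfrak l_0 \tag{4}$$

*for a compact subalgebra $\mathfrak k$ and an ideal $\mathfrak l_0$ of $\mathfrak l$.*

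We begin with the construction. It works for any reductive $\mathfrak l\subset\mathfrak g$ satisfying (4), whether or not it is a hull.

**Algorithm 1:**
Input: a decomposition (4)
Output: an inner product on $\mathfrak g$ satisfying (3)

1. Set $\mathfrak m=\mathfrak k\oplus\mathfrak l_0$, and pick an inner product on $\mathfrak l$ for which $\operatorname{ad}\mathfrak k$ is skew.
2. Define the norm of $X\in\mathfrak h$ to be its distance from $\mathfrak m$.
3. Pick an $\mathfrak l$-invariant complement $\mathfrak l'$ of $\mathfrak l$ in $\mathfrak g$.
4. Declare $\mathfrak m\oplus\mathfrak l'$ orthogonal to $\mathfrak h$, and give it any inner product.

Let us check (3). If $Y\in\mathfrak l'$, then $[Y,X]\in\mathfrak l'$ is orthogonal to $X$. If $Y\in\mathfrak m$, then the $\mathfrak h$-component of $[Y,X]$ is given by the action of the subalgebra $\mathfrak m$ on $\mathfrak l/\mathfrak m\cong\mathfrak h$. There $\mathfrak l_0$ acts as zero and $\mathfrak k$ acts by skew maps. This proves sufficiency in (b).

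Now suppose that $\psi$ is given, and put $\mathfrak m=\psi^{-1}(\mathfrak i_e)$. This is a subalgebra complementary to $\mathfrak h$ in $\mathfrak l$. It acts on $\mathfrak l/\mathfrak m\cong\mathfrak i/\mathfrak i_e$ through the stabilizer, hence by maps that are skew for the given metric. Steps 3 and 4 therefore prove sufficiency in (a).

The same $\psi$ yields (4). Take $\mathfrak l_0=\ker\psi$, a complementary ideal $\mathfrak l_1$, and $\mathfrak k=\mathfrak m\cap\mathfrak l_1$. Then $\mathfrak m=\mathfrak k\oplus\mathfrak l_0$. The algebra $\mathfrak k$ acts trivially on $\mathfrak l_0$. On $\mathfrak l_1\cong\psi(\mathfrak l)$ it is skew for any inner product on $\mathfrak i$ that is invariant under the stabilizer. So $\mathfrak k$ is compact.

What remains of Theorem 1 is to produce $\psi$ when $H$ is closed under means. This is done in the Appendix.

## 5. Results

We first take $G$ simple and $\mathfrak h$ a proper parabolic subalgebra. Every subalgebra containing $\mathfrak h$ is parabolic, and no proper parabolic subalgebra is reductive. So the hull is $\mathfrak g$, and $\mathfrak l_0=0$ in (4).

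**Corollary** *The connected subgroup of a proper parabolic subalgebra $\mathfrak h$ of a simple $\mathfrak g$ is closed under means for some left-invariant metric if and only if $\mathfrak h$ has a compact complementary subalgebra.*

The affine maps of $\mathbb R^n$ correspond to the parabolic subalgebra of $sl_{n+1}(\mathbb R)$ whose last row is $(0,\dots,0,*)$.

**Theorem 2** *The connected affine subgroup of $SL_{n+1}(\mathbb R)$ is closed under means for some left-invariant metric if and only if $n=1$ or $n=3$.*

Let $\mathfrak k$ be a compact complement and $K$ its connected group, so that $\dim K=n$. The group $K$ acts on the sphere $S^n$ of rays of row vectors, and it preserves a round metric. At the ray of $(0,\dots,0,1)$ the stabilizer has Lie algebra $\mathfrak k\cap\mathfrak h=0$, so the orbit is open. An open orbit of a group of isometries contains a ball of fixed radius about each of its points, so it is also closed. Thus $K$ covers $S^n$. For $n\ge2$ this makes $S^n$ a Lie group, which forces $n=3$ by [14].

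Conversely, for $n=1$ take $\mathfrak k=so_2$. For $n=3$ let $\mathfrak k$ consist of the left multiplications of $\mathbb R^4$ by imaginary quaternions. A nonzero element of $\mathfrak k$ is skew and invertible, so its last row is not of the form $(0,0,0,*)$. Hence $\mathfrak k$ is a complement. ∎

For $n=3$, Algorithm 1 gives an explicit metric. Write $X=A+Q$ with $A\in\mathfrak h$ and $Q\in\mathfrak k$, and set

$$\|X\|^2=\min_{Q'\in\mathfrak k}\|A-Q'\|_F^2+\|Q\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm.

For planar homographies we can list all the cases.

**Theorem 3** *A connected algebraic subgroup of $SL_3(\mathbb R)$, with Lie algebra $\mathfrak h=\mathfrak r\oplus\mathfrak u$, is closed under means for some left-invariant metric exactly in the following cases:*

*(i) $\mathfrak u=0$;*

*(ii) $\dim\mathfrak u=1$ and $\mathfrak u$ is not central in $\mathfrak h$;*

*(iii) $\mathfrak h$ is conjugate to the upper triangular subalgebra.*

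In case (i) apply Algorithm 1 with $\mathfrak l=\mathfrak h$. In case (iii) use $\mathfrak l=\mathfrak g$ and a conjugate of $so_3$.

In case (ii) let $\mathfrak u=\mathbb RX$. The kernels and images of $X$ and $X^2$ give a full flag preserved by $\mathfrak r$. By complete reducibility there is a Jordan basis of $X$ in which $\mathfrak r$ is diagonal and $X$ is $E_{12}$ or $E_{12}+E_{23}$. Then $X$ and $X^T$ generate a copy $\mathfrak s$ of $sl_2(\mathbb R)$ normalized by $\mathfrak r$. The algebra $\mathfrak l=\mathfrak r+\mathfrak s$ is reductive; let $\mathfrak z$ be its center. Since $X$ is not central in $\mathfrak h$, the image of $\mathfrak h$ in $\mathfrak l/\mathfrak z\cong\mathfrak s$ is the triangular subalgebra. So (4) holds with $\mathfrak k=\mathbb R(X-X^T)$ and $\mathfrak l_0$ a complement of $\mathfrak h\cap\mathfrak z$ in $\mathfrak z$.

Conversely, suppose that $\mathfrak u\neq0$ and that (4) holds for a hull $\mathfrak l$. If $\mathfrak l\ne\mathfrak g$, then $[\mathfrak l,\mathfrak l]$ is a proper semisimple subalgebra of $sl_3(\mathbb R)$ containing $\mathfrak u$. So it is a copy of $sl_2(\mathbb R)$, and $\dim\mathfrak u=1$. The ideal $\mathfrak l_0$ misses $\mathfrak u$, so it is central. Modulo the center of $\mathfrak l$, the algebra $\mathfrak k$ has dimension at most one, and so $\mathfrak h$ has dimension at least two. Centralizers of nonzero elements of $sl_2$ are lines, and we are in case (ii).

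If $\mathfrak l=\mathfrak g$, then $\mathfrak l_0=0$. The algebra $\mathfrak h$ preserves the common kernel of $\mathfrak u$, a line or a plane, so it lies in a copy of $gl_2\ltimes\mathbb R^2$. Hence $\dim\mathfrak k\ge2$, which means that $\mathfrak k$ is conjugate to $so_3$ and $\dim\mathfrak h=5$. Now $\mathfrak h$ cannot project onto $gl_2$, since it would then meet $\mathbb R^2$ in an invariant line. So it is the preimage of a three-dimensional subalgebra of $gl_2$, either triangular or $sl_2$. The first is case (iii). In the second, $\mathfrak h$ is the annihilator of a vector or a covector. This meets every conjugate of $so_3$ nontrivially, contradicting (4). ∎

The table shows the outcome for the usual groups.

| Subgroup of homographies | $\dim\mathfrak u$ | Some invariant metric works |
|---|---|---|
| Camera rotations, $SO_3$ | 0 | yes |
| Linear maps of the plane | 0 | yes |
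| Translations | 2 | no |
| Rigid motions | 2 | no |
| Similarities | 2 | no |
| Area-preserving affine maps | 2 | no |
| Affine maps | 2 | no |
| Upper triangular (calibration) matrices | 3 | yes |

We turn to the "average view" of [1]. A calibrated camera sees a plane through a homography proportional to $[r_1\ r_2\ t]$, with $r_1,r_2$ orthonormal. Putting $c=(1,i,0)^T$, these homographies form the closed six-dimensional submanifold

$$\mathcal V=\{g\in SL_3(\mathbb R):(gc)^T(gc)=0\}.$$

It is not a subgroup, so the side of the invariance now matters.

**Theorem 4** *There is no left-invariant and no right-invariant metric on $SL_3(\mathbb R)$ for which $\mathcal V$ is closed under means.*

Suppose that $\mathcal V$ is totally geodesic for a left-invariant metric. Then so are its left translates

$$\mathcal V_q=\{g:\ gc=(x,y,z)^T \text{ with } x^2+y^2+qz^2=0\},\qquad q>0.$$

Each contains the similarity group, which is the identity component of $\{g:gc\in\mathbb Cc\}$. A geodesic $\gamma$ tangent to this group at $I$ stays in $\mathcal V_1\cap\mathcal V_2$. There $z=0$ and $y=\pm ix$, so $\gamma(t)c\in\mathbb Cc$ by continuity. The similarities would thus be totally geodesic, contradicting Theorem 3.

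If the metric is right-invariant, inversion makes $\mathcal V^{-1}$ totally geodesic for a left-invariant metric. Its left translates by rotations are the sets

$$\mathcal W_v=\{g:v^T(gg^T)^{-1}v=0\},\qquad 0\neq v\in\mathbb C^3,\quad v^Tv=0.$$

Let $\gamma$ be a geodesic from $I$. Let $P(t)$ be the symmetric part of $X(t)=\gamma^{-1}\gamma'$, and put $P=P(0)$ and $A(t)=(\gamma\gamma^T)^{-1}$. Then

$$A^{-1}A'=-2\gamma P(t)\gamma^{-1}.$$

If $v^Tv=v^TPv=0$, then $\gamma$ is tangent to $\mathcal W_v$, and so $v^TA(t)v=0$ for all $t$. In particular, if $P=0$ then $A(t)=I$, and $P(t)=0$ for all $t$.

Assume that $P$ has eigenvalues $p_1>p_2>p_3$. The conics $v^Tv=0$ and $v^TPv=0$ meet in four points in general position. Therefore $A(t)$ lies in their pencil:

$$A(t)=\lambda(t)\,(I+s(t)P),\qquad s(0)=0,\quad s'(0)=-2.$$

For small $t$, the eigenvalues of $P(t)$ are $p_j(t)=-\frac12\big(\lambda'/\lambda+s'p_j/(1+sp_j)\big)$. Their gap ratio satisfies

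$$r(t)=\frac{p_1(t)-p_2(t)}{p_2(t)-p_3(t)}=r(0)\,\frac{1+sp_3}{1+sp_1},\qquad r'(0)=2(p_1-p_3)\,r(0)>0.$$

The function $\Phi(X)=\det P/\|P\|_F^3$ is smooth and bounded where $P\ne0$. It is a positive multiple of $(2r^3+3r^2-3r-2)/(r^2+r+1)^{3/2}$, whose derivative in $r$ is $\frac{27}{2}r(r+1)/(r^2+r+1)^{5/2}>0$. So along the flow of $X(t)$, the derivative of $\Phi$ is positive on a dense open set, and nonnegative wherever $P\ne0$.

This flow is $X'=(\operatorname{ad}X)^*X$, where the adjoint refers to the inner product. It preserves the norm. It also preserves volume, since its divergence, in an orthonormal basis $e_j$, is $\sum_j\langle X,[e_j,e_j]\rangle+\operatorname{tr}\operatorname{ad}X=0$. The integral of $\Phi$ over the invariant set $\{\|X\|\le1,\ P\neq0\}$ is therefore both constant and strictly increasing in time, a contradiction. ∎

## 6. Summary

A connected algebraic subgroup of a semisimple matrix group is closed under some invariant Riemannian mean exactly when its hull factors as in (4). This excludes the usual hierarchy of plane transformations, and with a further argument the calibrated views as well. It admits the affine maps of three-dimensional space.

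We have not classified non-algebraic subgroups, and our results concern exact closure. Multiplying the inner product on $\mathfrak h^\perp$ by $w$ divides the normal part of the leading term in (2) by $w$, so that term can be made small. When exact closure for all subgroups is needed, one can give up the metric and use the mean of Pennec and Arsigny [13], defined for nearby points by $\sum_i\log(\mu^{-1}g_i)=0$.

## Appendix

Assume that the connected algebraic subgroup $H$ is totally geodesic for a left-invariant metric on $G$, and let $\mathfrak l$ be a hull of $\mathfrak h=\mathfrak r\oplus\mathfrak u$. We construct $\psi$. The first step is a well-known property of Killing fields.

**Lemma 1** *There is a linear map $\Lambda:\mathfrak l\to\mathfrak i$ that is the identity on $\mathfrak h$ and satisfies $\Lambda[X,Y]=[X,\Lambda Y]$ for $X\in\mathfrak h$, $Y\in\mathfrak l$.*

The right-invariant field $g\mapsto Yg$ is a Killing field of $G$. Let $\Lambda Y$ be its tangential part along $H$. Since the second fundamental form vanishes, $\langle\nabla_v\Lambda Y,v\rangle=0$ for $v$ tangent to $H$. So $\Lambda Y$ is a Killing field of the complete manifold $H$, that is, an element of $\mathfrak i$. For $Y\in\mathfrak h$ the field is already tangent. Left translation by $h\in H$ commutes with the projection, which gives $\Lambda\circ\operatorname{Ad}h=\operatorname{Ad}h\circ\Lambda$. Differentiating in $h$ finishes the proof. ∎

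Let $\mathfrak j\subset\mathfrak i$ be the subalgebra generated by $\Lambda(\mathfrak l)$. It has three properties.

**(A)** As an $\mathfrak h$-module, $\mathfrak j$ is a quotient of a finite sum of tensor powers of $\mathfrak l$, by iterated brackets. So $\mathfrak r$ acts on $\mathfrak j$ completely reducibly, the center of $\mathfrak r$ acts by semisimple operators, and $\mathfrak u$ acts by nilpotent ones.

**(B)** Let $J$ and $B$ be the groups of automorphisms of $\mathfrak j$ generated by $e^{\operatorname{ad}\mathfrak j}$ and $e^{\operatorname{ad}\mathfrak h}$. Then $J\subset CB$ for a compact group $C$ of automorphisms preserving every ideal of $\mathfrak j$. Indeed, the connected group of isometries with Lie algebra $\mathfrak j$ contains the left translations. Each of its elements is therefore a product of one of its elements fixing the identity and a left translation. Take for $C$ the closure of the adjoint image of the former elements.

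**(C)** If $X\in\mathfrak u$ lies in an ideal $\mathfrak a$ of $\mathfrak j$, it lies in every term of the derived series of $\mathfrak a$. Indeed, applying $\Lambda$ to $X=[X,[X,Y]]$ gives $X=[X,[X,\Lambda Y]]\in[\mathfrak a,\mathfrak a]$, and we can repeat. In particular $\mathfrak u\cap\operatorname{rad}\mathfrak j=0$.

**Lemma 2** *The ideal of $\mathfrak j$ generated by $\mathfrak u$ is semisimple.*

Put $\mathfrak q=\operatorname{rad}\mathfrak j$ and $\mathfrak n=[\mathfrak j,\mathfrak q]$. The ideal $\mathfrak n$ acts nilpotently in every finite-dimensional $\mathfrak j$-module [3]. We first show that $\mathfrak n$ normalizes $\mathfrak h$. This is a version of a known property of cocompact subgroups [5], [15].

Let $d=\dim\mathfrak h$, and let $\omega$ span the line $\bigwedge^d\mathfrak h\subset\bigwedge^d\mathfrak j$. Let $W_k\subset\bigwedge^d\mathfrak j$ consist of the vectors killed by all products of $k$ elements of $\mathfrak n$. Choose $k$ with $\omega\in W_k\setminus W_{k-1}$. Automorphisms preserve each $W_k$, so the compact set of lines $C[\omega]$ has no line in $W_{k-1}$. By (B) this set contains $J[\omega]$.

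Suppose that $Z\omega\neq0$ for some $Z\in\mathfrak n$, and let $p\ge1$ be maximal with $Z^p\omega\ne0$. As $t\to\infty$, the line $[e^{tZ}\omega]$ tends to $[Z^p\omega]$, which lies in $W_{k-1}$. This is impossible. Thus $\mathfrak n\omega=0$, and $[\mathfrak h,\mathfrak n]\subset\mathfrak h\cap\mathfrak n$.

Next we show that $\mathfrak h\cap\mathfrak n$ lies in the center $\mathfrak z$ of $\mathfrak j$. It is a solvable ideal of $\mathfrak h$, so $[\mathfrak h,\mathfrak h\cap\mathfrak n]\subset\mathfrak u\cap\mathfrak n=0$ by (C). Write one of its elements as $X=R+U$ with $R\in\mathfrak r$ and $U\in\mathfrak u$. From $[\mathfrak r,X]=0$ we see that $R$ is central in $\mathfrak r$. On $\mathfrak j$, the operator $\operatorname{ad}R$ is semisimple by (A). It is also the difference of the commuting nilpotent operators $\operatorname{ad}X$ and $\operatorname{ad}U$. Hence $R\in\mathfrak z$. Then $U=X-R\in\mathfrak q$, so $U=0$ by (C), and $X\in\mathfrak z$.

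It follows that $\operatorname{ad}\mathfrak h$ maps each term of the chain of ideals

$$\mathfrak q\supset\mathfrak n\supset\mathfrak n\cap\mathfrak z\supset0$$

into the next. The elements of $\mathfrak j$ that do so form an ideal, and its second derived ideal kills $\mathfrak q$. By (C), $\mathfrak u$ lies in the centralizer $\mathfrak c$ of $\mathfrak q$. This is an ideal whose radical $\mathfrak c\cap\mathfrak q$ is central in it. So $[\mathfrak c,\mathfrak c]$ is a semisimple ideal of $\mathfrak j$, and by (C) again it contains $\mathfrak u$. The ideal generated by $\mathfrak u$ is a sum of some of its simple factors. ∎

Let $\mathfrak s_1,\dots,\mathfrak s_m$ be these factors. A semisimple ideal is a direct summand, so we have a sum of ideals

$$\mathfrak j=\mathfrak s_1\oplus\dots\oplus\mathfrak s_m\oplus\mathfrak j_0 .$$

The projection of $\mathfrak u$ to each $\mathfrak s_i$ is nonzero, and its projection to $\mathfrak j_0$ is zero. Hence the projection $\mathfrak h_0$ of $\mathfrak h$ to $\mathfrak j_0$ is a quotient of $\mathfrak r$. It is a direct sum of ideals $\mathfrak s_{m+1},\dots,\mathfrak s_{m'}$ of $\mathfrak h_0$, each simple or one-dimensional. By (A), there is a projection of $\mathfrak j_0$ onto $\mathfrak h_0$ that commutes with the action of $\mathfrak h$.

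Composing $\Lambda$ with these projections gives linear maps $\Lambda_i:\mathfrak l\to\mathfrak s_i$ for $1\le i\le m'$. Their restrictions $\phi_i=\Lambda_i|_{\mathfrak h}$ are homomorphisms, and

$$\sum_i\phi_i(X)=X,\qquad \Lambda_i[X,Y]=[\phi_iX,\Lambda_iY]\qquad(X\in\mathfrak h,\ Y\in\mathfrak l).$$

The $\mathfrak s_i$ commute with each other. It therefore suffices to extend each $\phi_i$ to a homomorphism $\psi_i:\mathfrak l\to\mathfrak s_i$, and to take $\psi=\sum_i\psi_i$. We fix $i$ and drop it from the notation.

**Lemma 3** *If $\dim\mathfrak s=1$, then $\phi$ extends to a homomorphism $\mathfrak l\to\mathfrak s$.*

Write $\Lambda(Y)=\operatorname{tr}(ZY)$ with $Z\in\mathfrak l$. As $\Lambda$ kills $[\mathfrak h,\mathfrak l]$, the matrix $Z$ commutes with $\mathfrak h$. So do its semisimple and nilpotent parts $Z_s$ and $Z_n$. For $X\in\mathfrak h$ the product $Z_nX$ is nilpotent, so $\phi(X)=\operatorname{tr}(Z_sX)$. The centralizer of $Z_s$ in $\mathfrak l$ is reductive, algebraic and contains $\mathfrak h$, so by minimality it equals $\mathfrak l$. Hence $Y\mapsto\operatorname{tr}(Z_sY)$ is the required homomorphism. ∎

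From now on $\mathfrak s$ is simple. Let $\kappa$ be its Killing form and $S$ the identity component of its automorphism group. Define $\Lambda^*:\mathfrak s\to\mathfrak l$ by

$$\operatorname{tr}(\Lambda^*(z)Y)=\kappa(z,\Lambda Y),\qquad Y\in\mathfrak l.$$

Invariance of the two forms gives $[X,\Lambda^*z]=\Lambda^*[\phi X,z]$ for $X\in\mathfrak h$. For $z\in\mathfrak s$ define a function

$$f_z:S\to\mathfrak l,\qquad f_z(x)=\Lambda^*(x^{-1}z).$$

Let $\mathcal F$ be the Lie algebra generated by the $f_z$ under the pointwise bracket. The group $S$ acts on $\mathcal F$ by the automorphisms $(yf)(x)=f(y^{-1}x)$, and $yf_z=f_{yz}$. Thus $\mathcal F$ is a sum of finite-dimensional modules, hence of irreducible ones. Every $f\in\mathcal F$ satisfies

$$f(x\,e^{\operatorname{ad}\phi X})=e^{-\operatorname{ad}X}f(x),\qquad X\in\mathfrak h, \tag{5}$$

because the generators do. All values of all $f\in\mathcal F$ lie in $\mathfrak e=\{f(1):f\in\mathcal F\}$. This is a subalgebra of $\mathfrak l$ that contains $\Lambda^*(\mathfrak s)$ and is normalized by $\mathfrak h$.

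The next lemma is in the spirit of the finiteness results of Bien and Borel [2] for induced representations.

**Lemma 4** *$\mathcal F$ is finite-dimensional.*

If $i>m$, then $\phi$ is onto, and (5) shows that $f$ is determined by $f(1)$. So let $i\le m$. Then $\phi(\mathfrak u)$ consists of ad-nilpotent elements and is nonzero, so $\mathfrak s$ is noncompact. Restricting the groups in (B) to $\mathfrak s$ gives $S=(C\cap S)B$.

By (5), for each $b\in B$ there is a linear map $T_b$ of $\mathfrak e$ with $f(xb)=T_bf(x)$ for all $f$ and $x$. Choose finitely many iterated brackets $F_j$ of generators whose values at $1$ span $\mathfrak e$. Let $\nu$ be their maximal length. Operator norms on $S$ are at least $1$, so

$$\|T_bF_j(1)\|=\|F_j(b)\|=O(\|b^{-1}\|^\nu).$$

Hence $\|T_b\|=O(\|b^{-1}\|^\nu)$. Since $C\cap S$ is compact, every $f\in\mathcal F$ satisfies

$$\|f(x)\|=O(\|x^{-1}\|^\nu),\qquad x\in S.$$

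The constant depends on $f$, but the exponent does not.

Let $W\subset\mathcal F$ be an irreducible submodule. Evaluation at finitely many points defines a norm on $W$. So the bound above shows that $x\in S$ acts on $W$ with norm $O(\|x\|^\nu)$.

Let $\mathfrak p$ be the noncompact part of a Cartan decomposition of $\mathfrak s$. Give $W$ an inner product for which $\mathfrak p$ acts by symmetric operators. For $D\in\mathfrak p$, take $x=e^{t\operatorname{ad}D}$ and let $t\to\pm\infty$. We find that the eigenvalues of $D$ on $W$, and hence its norm, are at most $\nu\|\operatorname{ad}D\|$ in absolute value. As $\mathfrak s=\mathfrak p+[\mathfrak p,\mathfrak p]$, each element of $\mathfrak s$ acts with a norm bounded independently of $W$.

The weights of the complexifications of these modules therefore lie in a fixed bounded set, and only finitely many isomorphism types of $W$ occur. The coordinates of $f\in W$ are matrix coefficients of $W$, because $f(x)=(x^{-1}f)(1)$. The matrix coefficients of finitely many types span a finite-dimensional space. ∎

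**Lemma 5** *If $\mathfrak s$ is simple, then $\phi$ extends to a homomorphism $\mathfrak l\to\mathfrak s$.*

First, $\mathcal F$ is not solvable. Otherwise $\mathfrak e$ would be a solvable ideal of $\mathfrak e+\mathfrak h$. The radical of a matrix Lie algebra is orthogonal to its derived algebra under the trace form [3], so $\mathfrak e$ would be orthogonal to $[\mathfrak h,\mathfrak h]$. It would also be orthogonal to $\mathfrak u$, since the solvable algebra $\mathfrak e+\mathfrak u$ is triangular over $\mathbb C$ and $\mathfrak u$ has zero diagonal. From $\kappa(z,\phi X)=\operatorname{tr}(\Lambda^*(z)X)$ we would get $\phi([\mathfrak h,\mathfrak h]+\mathfrak u)=0$. But $\phi(\mathfrak u)\ne0$ if $i\le m$, and $\phi([\mathfrak h,\mathfrak h])=\mathfrak s$ if $i>m$.

The algebra $\mathfrak s$ acts on $\mathcal F$ by derivations. By Lemma 4 and the Levi–Malcev theorem, $\mathfrak s$ lies in a Levi subalgebra of $\mathfrak s\ltimes\mathcal F$. Intersecting with $\mathcal F$ gives an $\mathfrak s$-stable Levi subalgebra $\mathcal F_1$ of $\mathcal F$. Its derivations are inner, so there is a homomorphism $\iota:\mathfrak s\to\mathcal F_1$ with

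$$z\cdot f=[\iota z,f],\qquad f\in\mathcal F_1.$$

If $\iota$ were zero, $\mathfrak s$ would act trivially on $\mathcal F/\operatorname{rad}\mathcal F$. All the functions $f_{[z,w]}=z\cdot f_w$ would then lie in the radical. They generate $\mathcal F$, which would be solvable. Thus $\iota\ne0$.

Define a homomorphism $\sigma:\mathfrak s\to\mathfrak l$ by $\sigma(w)=(\iota w)(1)$. Since $z\cdot\iota w=\iota[z,w]$ and $S$ is connected, $\iota$ commutes with $S$. Therefore $(\iota w)(x)=\sigma(x^{-1}w)$. So $\sigma$ is nonzero, and hence injective. Differentiating (5) at $x=1$ gives

$$[X,\sigma w]=\sigma[\phi X,w],\qquad X\in\mathfrak h. \tag{6}$$

Thus $\mathfrak h$ lies in the normalizer of the simple subalgebra $\sigma(\mathfrak s)$ in $\mathfrak l$. This normalizer is reductive and algebraic, so by minimality it equals $\mathfrak l$. Hence $\sigma(\mathfrak s)$ is an ideal of $\mathfrak l$. Projecting onto it along its centralizer and applying $\sigma^{-1}$ gives a homomorphism $\mathfrak l\to\mathfrak s$. By (6), the image of $X\in\mathfrak h$ has the same adjoint action as $\phi X$, so it equals $\phi X$. ∎

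Lemmas 3 and 5 give all the $\psi_i$, and Theorem 1 is proved.

## References

[1] E. Begelfor and M. Werman, "Probabilities on Homographies." Published as "How to put probabilities on homographies," *IEEE Trans. PAMI*, 27(10), pp. 1666–1670, 2005.

[2] F. Bien and A. Borel, "Sous-groupes épimorphiques des groupes linéaires algébriques I, II," *C. R. Acad. Sci. Paris*, 315, 1992.

[3] N. Bourbaki, *Lie Groups and Lie Algebras*, Chapters I, VII and VIII, Springer.

[4] G. Cairns, A. Hinić Galić and Y. Nikolayevsky, "Totally geodesic subalgebras of nilpotent Lie algebras," *J. Lie Theory*, 23, pp. 1023–1049, 2013.

[5] M. Goto and H.-C. Wang, "Non-discrete uniform subgroups of semisimple Lie groups," *Math. Ann.*, 198, pp. 259–286, 1972.

[6] H. Karcher, "Riemannian center of mass and mollifier smoothing," *Comm. Pure Appl. Math.*, 30, pp. 509–541, 1977.

[7] M. Kerr and T. Payne, "The geometry of filiform nilpotent Lie groups," *Rocky Mountain J. Math.*, 40, pp. 1587–1610, 2010.

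[8] R. Martin and P. Neff, "Minimal geodesics on GL(n) for left-invariant, right-O(n)-invariant Riemannian metrics," arXiv:1409.7849.

[9] K. Modin, M. Perlmutter, S. Marsland and R. McLachlan, "On Euler–Arnold equations and totally geodesic subgroups," *J. Geom. Phys.*, 61, pp. 1446–1461, 2011.

[10] G. D. Mostow, "Fully reducible subgroups of algebraic groups," *Amer. J. Math.*, 78, pp. 200–221, 1956.

[11] Y. Nikolayevsky, "Totally geodesic hypersurfaces of homogeneous spaces," *Israel J. Math.*, 207, pp. 361–375, 2015.

[12] A. L. Onishchik and E. B. Vinberg, *Lie Groups and Algebraic Groups*, Springer, 1990.

[13] X. Pennec and V. Arsigny, "Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups," in *Matrix Information Geometry*, Springer, 2013.

[14] H. Samelson, "Über die Sphären, die als Gruppenräume auftreten," *Comment. Math. Helv.*, 13, pp. 144–155, 1940.

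[15] D. Witte, "Cocompact subgroups of semisimple Lie groups," *Contemp. Math.*, 110, pp. 309–313, 1990.
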